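# Discrete-time DANA Outscales SGD on Both Sides of the High-dimensional Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a two-sided scaling law for dimension-adapted Nesterov acceleration (DANA) on the power law random features model. Ferbach, Everett, Gidel, Paquette and Paquette obtained such a law for a simplified ODE, with the random features replaced by a deterministic equivalent. Ours holds for the discrete algorithm and the random features themselves. It covers all data and target exponents, all batch sizes, and the critical momentum schedule that their theorem excludes. It also answers their two open questions on outscaling. For non-summable spectra, DANA improves on the compute-optimal exponent of optimally tuned SGD exactly when the target is square summable. For summable spectra, DANA continues to outscale SGD when the batch grows with the model.

## 1. Introduction

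The loss of a large model tends to fall as a power of the data, parameters and compute spent on it [2]. Ferbach et al. [1] showed that the optimizer can change these powers. On a random features model with covariance eigenvalues $j^{-2\alpha}$, their momentum method DANA has better exponents than stochastic gradient descent (SGD) above the *high-dimensional line*, that is, for $2\alpha>1$.

Their main result [1, Theorem 3.1] concerns a surrogate. The iteration is replaced by a simplified system of ODEs, and the random matrix by its deterministic equivalent. The theorem also stops short of the momentum schedule that they recommend. They leave open whether SGD can be outscaled when $2\alpha<1$, or when the batch size depends on the model size. We therefore ask:

> *What scaling law does the algorithm itself obey, and how far does its advantage over SGD extend?*

**Outscaling.** Following [1], one method *outscales* another in a training regime if its loss decays with a larger exponent there. In the *compute-optimal* regime, the number of steps $t$, the batch size $B$ and the parameter count $d$ are constrained by the budget $\mathfrak f=tBd$.

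Let $G_t$ be the sum of $B$ fresh sample gradients at $\theta_t$. Starting from $\theta_1=y_0=0$, we study
$$
y_t=(1-\delta/t)\,y_{t-1}+G_t,\qquad \theta_{t+1}=\theta_t-\gamma_2G_t-\gamma_3t^{-\kappa}y_t .\tag{DANA}
$$
This is the class of [1] with time shifted by one and $\kappa=\kappa_3$. The rates $\gamma_2,\gamma_3\ge0$ and the batch size may depend on $d$ in any way. SGD is the case $\gamma_3=0$.

**Main Contributions.** Theorem 3.1 gives the scaling law of (DANA), and Corollary 3.2 brings it to the form stated in [1]. The table compares the hypotheses; $\beta$ is the target exponent defined in Section 2.

| | Theorem 3.1 of [1] | This paper |
|---|---|---|
| Dynamics | simplified ODE | the discrete algorithm |
| Features | deterministic equivalent | the random matrix |
| Exponents | $\alpha>\frac14$, $\beta\le\alpha+1$, off critical lines | all $\alpha>0$, $2\alpha+2\beta>1$ |
| Schedule | $\kappa=0$ or $\frac1{2\alpha}<\kappa<1$ | all $0\le\kappa<2$, including $\kappa=\frac1{2\alpha}$ |
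| Damping $\delta$ | sufficiently large | explicit threshold |
| Batch size | fixed | arbitrary |

Theorem 4.1 then settles the case $2\alpha<1$, and Theorem 4.2 treats growing batches. Related work is discussed in Appendix A.

## 2. The power law random features model

For $W\in\mathbb R^{v\times d}$, the sample loss is $\frac12(\langle W^\top x,\theta\rangle-\langle x,b\rangle)^2$. We track
$$
\mathcal P(\theta)=\mathbb E_x\big(\langle W^\top x,\theta\rangle-\langle x,b\rangle\big)^2,\qquad P(t)=\mathbb E[\mathcal P(\theta_t)\mid W].
$$

**Assumption 1 (Data, targets and features).** The data are $x\sim N(0,D)$ with $D=\operatorname{diag}(j^{-2\alpha})$, and $b_j=j^{-\beta}$. The entries of $W$ are independent $N(0,1/d)$. We require $\alpha>0$ and $\rho:=2\alpha+2\beta-1>0$, and put $\zeta=\rho/(2\alpha)$. For a fixed $\nu>0$ we have $v\ge(1+\nu)d$, and also $v\le d/\nu$ if $2\alpha\le1$.

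**Assumption 2 (Damping).** The numbers $\kappa\in[0,2)$ and $\delta$ are fixed. With $p=2-\kappa$,
$$
r:=\frac{\delta+\kappa/2}{\max\{1,p\}}>r_0:=\max\Big\{1,\ \zeta,\ 2-\frac1{2\alpha}\Big\}.
$$

For $2\alpha>1$ and $\kappa\le1$, this is the threshold predicted heuristically in [1]. It places no restriction on SGD.

Throughout, $d$ is large. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,\kappa,\delta,\nu$.

## 3. Scaling laws for the discrete-time algorithm

Define the effective learning rate, the time change and the number of learned directions by
$$
\eta(t)=B(\gamma_2+\gamma_3t^{1-\kappa}),\qquad \vartheta(t)=1+t\eta(t),\qquad k(t)=\min\{\vartheta(t)^{1/(2\alpha)},d\}.
$$
This $\vartheta$ is comparable to the time change of [1]. For $1\le k\le d$, let $S(k)=\sum_{j\le k}j^{-2\beta}$ and $R_q(k)=\sum_{k\le j\le2d}j^{-q}$. The bias and variance profiles are
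$$
\mathcal F(k)=k^{-\rho}+\mathcal F_{ac}(k),\qquad \mathcal F_{ac}(k)=\frac{S(k)R_{2\alpha}(k)}d,\qquad \mathcal K(k)=R_{4\alpha}(k).
$$
Off the lines $\alpha=\frac12$ and $\beta=\frac12$, the function $\mathcal F(k(t))$ is comparable to the sum of the population bias, embedding bias and model capacity of [1]. On those lines, the sums supply the logarithmic corrections.

Three quantities measure the gradient noise. A primed sum is restricted to times $s$ with $\vartheta(s)\le d^{2\alpha}$:
$$
\Gamma(t)=\frac1B{\sum_{s\le t}}'\eta(s)^2k(s)^{-\rho},\qquad
\Lambda(t)=\frac1B{\sum_{s\le t}}'\eta(s)^2\mathcal K(k(s)),\qquad
N(t)=\frac1B\sum_{j\le d}n_t(j^{-2\alpha}),
$$
where
$$
n_t(\lambda)=B\lambda\,\min\{1,\lambda t\eta(t)\}\Big(\gamma_2+\frac{\gamma_3t^{1-\kappa}}{1+B\gamma_2\lambda t}\Big).
$$

**Theorem 3.1 (Scaling law for DANA).** *Under Assumptions 1 and 2, there are $c>0$ and an event $\mathcal G$, determined by $W$, with $\Pr(\mathcal G)\ge1-e^{-d^c}$. On $\mathcal G$ the following hold simultaneously for all $B,\gamma_2,\gamma_3$ with $B(\gamma_2+\gamma_3)\le c$.*

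*(i) Suppose that the horizon $T$ satisfies*
$$
\max_{t\le T}N(t)+\Lambda(T)\le c.\tag{stability}
$$
*Then*
$$
\boxed{P(t)\asymp\mathcal F(k(t))+\Gamma(t)\,\mathcal K(k(t))}\tag{3.1}
$$
*for all $t\le T$ with $k(t)\le cd$, and for all $t\le T$ if $2\alpha\ge1$. The upper bound in (3.1), and the lower bound $P(t)\gtrsim\mathcal F(k(t))$, hold for all $t\le T$ in every case.*

*(ii) If $N(t)\ge d^{\epsilon}$ for some $t$ and a fixed $\epsilon>0$, then $\sup_sP(s)\ge\exp(c_\epsilon\log^2d)$ for large $d$.*

Write $\operatorname{tr}=\sum_{j\le d}j^{-2\alpha}$.

**Corollary 3.2 (The law at all times).** *Let $\alpha>\frac14$, $0\le\kappa<1$ and $0<B\gamma_2\le1$. Then*
$$
\sup_tN(t)\asymp\mathfrak s:=\gamma_2\operatorname{tr}+\gamma_3(B\gamma_2)^{\kappa-1}d^{(1-2\alpha\kappa)_+}.
$$
*If $\mathfrak s$ and $B(\gamma_2+\gamma_3)$ are below a small constant, then (stability) holds for every $T$. Suppose in addition that $2\alpha>1$, or that $2\alpha<1$ and $\zeta\notin\{1,2-1/p\}$. Then on $\mathcal G$, for all $t\ge1$,*
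$$
P(t)\asymp\mathcal F(k(t))+\gamma\,\vartheta(t)^{-2+1/(2\alpha)},\qquad \gamma=\gamma_2+\frac{(B\gamma_3)^{1/p}}B.\tag{3.2}
$$

In the parameter ranges of the proofs in [1], we have $\gamma\asymp\gamma_2$, and (3.2) is the law derived there. The corollary includes the recommended schedule $\kappa=1/(2\alpha)$ for $2\alpha>1$, with small constant learning rates and no logarithmic loss. Remark E.1 treats momentum with a fixed parameter, the remaining case of their theorem.

**Reading the stability condition.** The function $N(t)$ measures how strongly the loss at times comparable to $t$ feeds back into $P(t)$. By part (ii), the condition $\mathfrak s\lesssim1$ cannot be relaxed by any power of $d$. The function $\Lambda$ accumulates feedback across time scales.

## 4. Outscaling SGD in two new regimes

**Below the high-dimensional line.** The factor $\Gamma$ in (3.1) weights the noise of each step by the population bias at that step. For $\kappa<1$ the rate $\eta(t)$ increases, so DANA can take small steps while the bias is large. This is enough to change the exponent. Put
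$$
\chi=\max\Big\{1-4\alpha,\ \frac{1-4\alpha}\zeta\Big\},\qquad \ell(p)=\chi+\frac{2\alpha}\zeta\max\Big\{2,\ \zeta+\frac1p\Big\}.
$$
If $2\beta>1$, then $\zeta>1$, and so $\ell(p)<\ell(1)$ for every $p>1$.

**Theorem 4.1.** *Let $2\alpha<1$.*

*(a) Let $2\beta>1$. On $\mathcal G$, SGD with any constant learning rate and any batch size has*
$$
P(t)\gtrsim\mathfrak f^{-2\alpha/(1+\ell(1))}.
$$
*For each $p\in(1,2]$, DANA with $\kappa=2-p$, $B=1$ and suitable rates reaches loss $\mathfrak f^{-2\alpha/(1+\ell(p))+o(1)}$ on $\mathcal G$. If $\alpha>\frac14$ and $p\le1+(2-\frac1{2\alpha})(1-\frac1\zeta)$, the same rates satisfy (stability) for every horizon.*

*(b) Let $2\beta\le1$. Then SGD reaches loss $\mathfrak f^{-\rho/2+o(1)}$ on $\mathcal G$. Every method whose output $\theta$ lies in the span of the observed features $W^\top x$ has $\mathbb E[\mathcal P(\theta)\mathbf 1_{\mathcal G}]\gtrsim\mathfrak f^{-\rho/2}$.*

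Thus, below the line, DANA outscales optimally tuned SGD in the compute-optimal regime if and only if $2\beta>1$. At $(\alpha,\beta)=(0.4,1)$, for example, the exponent of SGD is at most $0.424$. DANA attains $0.467$, and it attains $0.448$ with rates that are stable for all time.

**Growing batches.** Above the line, a larger batch permits a slower decay of the momentum learning rate.

**Theorem 4.2.** *Let $2\alpha>1$ and $\psi\in[0,1]$. Take $B=\lceil d^\psi\rceil$, $\kappa=(1-\psi)/(2\alpha)$, $\gamma_2=c/B$ and $\gamma_3=c^2/B$, with $c$ a small constant. On $\mathcal G$, for all $t\ge1$,*
$$
P_{\rm DANA}(t)\asymp P_{\rm SGD}(\lceil t^{2-\kappa}\rceil),
$$
*where SGD uses the same $B$ and $\gamma_2$. In particular, DANA outscales SGD in every regime $t=d^\ell$ with $0<\ell<2\alpha$.*

*If also $\alpha<(4+\sqrt6)/10$ and $\beta>\alpha$, then every small $\psi>0$ gives a compute-optimal exponent strictly larger than $\frac{(4\alpha-1)^2}{2\alpha(6\alpha-1)}$, the best value found in [1] for these $(\alpha,\beta)$.*

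**Conclusion and limitations.** The laws predicted in [1] hold for the actual algorithm, and outscaling extends to both regimes left open there. Our estimates hold up to constants and are averaged over the samples. We do not treat damping below Assumption 2, and smallness of $\Lambda$ is only shown to be sufficient. As in the main theorem of [1], the SGD baseline has a constant learning rate. We make no comparison with scheduled SGD.

# Appendix

**Outline.** Appendix A discusses related work. Appendix B reduces the loss to a Volterra inequality. Appendices C and D estimate its two ingredients, the spectrum and the response of one eigendirection. Appendices E, F and G prove Theorem 3.1, Corollary 3.2 and the results of Section 4.

**Notation.** Put $a_2=B\gamma_2$, $a_3=B\gamma_3$, $\bar\delta=\delta+\kappa/2$ and $\sigma_j=j^{-2\alpha}$. A function is *doubling* if it changes by a bounded factor when its argument does. The functions $\eta,\vartheta,k,N,\mathcal F,\mathcal K$ are doubling, and $n_t(\lambda)$ is doubling in each variable.

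Since $R_q(k)\gtrsim k^{1-q}$, for every fixed $a>0$ with $a\ge q-1$ we have
$$
R_q(k')\lesssim(k/k')^aR_q(k)\qquad(1\le k'\le k\le d).\tag{R}
$$
In particular, $f(k')\lesssim(k/k')^{2\alpha r_0}f(k)$ for $f\in\{\mathcal F,\mathcal K\}$.

## A. Related Work

**Scaling laws on random features.** The model comes from [3]. The Volterra approach and the decomposition of the loss are due to [4] for SGD and to [1] for momentum, in both cases for the deterministic equivalent. For the true random matrix and $2\alpha>1$, the estimate $\lambda_j\asymp j^{-2\alpha}$ and the head–tail split of Appendix C appear in [5]. Kim, Song and Yun [11] study a different route to better exponents on this model, through signSGD.

**Stochastic momentum.** The algorithm, the time change, and the expression $\mathfrak s$ in the case $2\alpha\kappa\le1$ come from [1]. A similar decaying schedule was proposed heuristically in [6], and it is applied to language models in [12]. Upper bounds for a relative of the case $\kappa=0$ are in [8]. Acceleration with infinite memory is proved in [7].

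The closest recent results are [9, 10]. Wan and Fang [9] obtain the bias exponent $\zeta(2-\frac1{2\alpha})$ for tail-averaged momentum tuned to the horizon. Wang et al. [10] find batch-dependent stability thresholds and scaling laws for Polyak and Nesterov momentum. Both use a stationary analogue of $N$. These results concern constant momentum parameters, label noise and $2\alpha>1$, and they involve no random embedding.

**Techniques.** We use a Davis–Kahan argument [15], a Lyapunov function with a cross term as in hypocoercivity [16], and a lower bound for span methods in the spirit of [17].

## B. Deriving the Volterra inequality

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\check K=W^\top DW$. Put $\hat K=D^{1/2}WW^\top D^{1/2}$ and $\bar b=D^{1/2}b$. Let $\mu$ be the spectral measure of $\hat K$ at $\bar b$.

Let $\theta^*$ minimize $\mathcal P$, and use coordinates in an eigenbasis of $\check K$. The singular value decomposition of $D^{1/2}W$ gives
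$$
\mu=\mathcal P(\theta^*)\,\delta_0+\sum_j\lambda_j(\theta_j^*)^2\,\delta_{\lambda_j}.
$$

Consider the scalar recursion, with $m_0=0$,
$$
m_t=(1-\delta/t)m_{t-1}+\lambda e_t+\xi_t,\qquad e_{t+1}=e_t-a_2(\lambda e_t+\xi_t)-a_3t^{-\kappa}m_t.\tag{B.1}
$$
Write its solution as $e_t=\Phi_t(\lambda)e_1+\sum_{s<t}\Psi_{t,s}(\lambda)\xi_s$. Define
$$
F(t)=\int\Phi_t^2\,d\mu,\qquad K(t,s)=\frac1B\sum_j\lambda_j^2\Psi_{t,s}(\lambda_j)^2,\qquad (K*f)(t)=\sum_{s<t}K(t,s)f(s).
$$

**Lemma B.1.** $F+K*P\le P\le F+2K*P$.

*Proof.* Put $e=\theta-\theta^*$. The feature $(W^\top x)_j$ and the residual are jointly Gaussian, with variances $\lambda_j$ and $\mathcal P(\theta)$ and covariance $\lambda_je_j$. By Wick's formula, their product has variance $\lambda_j\mathcal P(\theta)+\lambda_j^2e_j^2$. Moreover $\lambda_je_j^2\le\mathcal P(\theta)$.

Hence the $j$-th coordinate of $\theta_t-\theta^*$ solves (B.1) with $\lambda=\lambda_j$. The $\xi_t$ are martingale differences, with variance between $\lambda_jP(t)/B$ and $2\lambda_jP(t)/B$. The claim follows from their orthogonality and from $\mathcal P(\theta)=\mathcal P(\theta^*)+\sum_j\lambda_je_j^2$. ∎

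## C. The spectral measure of the random features

We use three standard facts.

- Let $\hat\Sigma$ be the sample covariance of $d$ independent $N(0,\Sigma)$ vectors with $\|\Sigma\|\le1$. If $y\ge1$ and $\operatorname{Tr}\Sigma+y\le d$, then $\|\hat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{Tr}\Sigma+y)/d}$ with probability at least $1-e^{-y}$ [13, Corollary 2].
- An $n\times d$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt d-y$ with probability at least $1-e^{-y^2/2}$ [14, Theorem II.13].
- A Gaussian vector $Z$ with covariance at most $s^2I$ satisfies $\big|\|Z\|-(\mathbb E\|Z\|^2)^{1/2}\big|\le s(1+y)$ with probability at least $1-2e^{-y^2/2}$. This is Gaussian concentration.

**Proposition C.1.** *There is an event $\mathcal G$ of probability at least $1-e^{-d^c}$ on which $\lambda_j\asymp\sigma_j$ for all $j\le d$, and*
$$
\mu([0,x])\asymp\mathcal F\big(\min\{d,\max\{1,x^{-1/(2\alpha)}\}\}\big)\qquad\text{for all }x>0.
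$$

*Proof.* We will choose a large integer $L$ and then a small $\varepsilon$. In Steps 2–4 the constants do not depend on them, and $o(\cdot)$ is uniform in $k$ as $d\to\infty$.

*Step 1: eigenvalues.* Put $x_0=Ad^{-2\alpha}$. Then
$$
\operatorname{Tr}D(D+x_0)^{-1}\le d\int_0^{v/d}\frac{dy}{1+Ay^{2\alpha}}.
$$
By Assumption 1, the integral tends to zero as $A\to\infty$, uniformly in $v$ and $d$. Apply the first fact to $\Sigma=D(D+x_0)^{-1}$. For $A=A(\varepsilon)\ge2^{2\alpha}$ large, outside an event of exponentially small probability,
$$
-\varepsilon(D+x_0)\preceq\hat K-D\preceq\varepsilon(D+x_0).\tag{C.1}
$$
This gives $\lambda_j\lesssim\sigma_j$ for $j\le d$, and $\lambda_j\ge\sigma_j/2$ when $\sigma_j\ge x_0$. Apply the second fact to the first $n=\lceil(1+\nu)d\rceil$ rows of $W$. It gives $\lambda_d\gtrsim d^{-2\alpha}$, which covers the remaining $j$.

*Step 2: an expansion of the target.* Fix an integer $k\ge1$ with $\sigma_{Lk}\ge x_0$, so that $Lk\le d/2$. Let $H=\{1,\dots,k\}$, $J=\{Lk,\dots,v\}$, $x=\sigma_k/4$ and $\Pi=\mathbf 1_{[0,x]}(\hat K)$. Subscripts select rows, and vectors are extended by zero.

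By (C.1), $G=W_HW_H^\top$ satisfies $\frac12\preceq G\preceq\frac32$. Define
$$
y_0=b_H,\qquad y_{i+1}=D_H^{-1}G^{-1}y_i,\qquad q_i=D_{H^c}^{1/2}W_{H^c}W_H^\top G^{-1}y_i.
$$
Direct multiplication gives $\hat KD_H^{1/2}y_{i+1}=D_H^{1/2}y_i+q_i$. Also $\|y_i\|\le(2x)^{-i}S(k)^{1/2}$, while $\|\Pi\hat K^i\|\le x^i$. Iterating therefore yields
$$
\Pi\bar b=\Pi(\bar b_{H^c}-q_0)-\sum_{i\ge1}\Pi\hat K^iq_i.\tag{C.2}
$$

*Step 3: the upper bound.* Given $W_H$, the vector $q_i$ is centered Gaussian with covariance $d^{-1}(y_i^\top G^{-1}y_i)D_{H^c}$. We have $\operatorname{Tr}D_{H^c}\lesssim R_{2\alpha}(k)$ and $\operatorname{Tr}D_J\gtrsim R_{2\alpha}(Lk)$. Moreover,
$$
\frac{S(k)\sigma_k/d}{\mathcal F(k)}\lesssim\min\Big\{\frac1k,\frac{k^{2|\beta|}}d\Big\}\le d^{-1/(1+2|\beta|)}.
$$
Apply the third fact to $q_i$ with $y=(i+1)d^c$, and to $w=(\bar b-q_0)_J$ with $y=d^c$, where $2c<1/(1+2|\beta|)$. A union bound over $i$ and $k$ gives
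$$
\begin{aligned}
\|q_i\|&\le C(i+1)(2x)^{-i}\big(\mathcal F_{ac}(k)^{1/2}+o(\mathcal F(k)^{1/2})\big),\\
\|w\|&\ge c(Lk)^{-\rho/2}+cL^{-a/2}\mathcal F_{ac}(k)^{1/2}-o(\mathcal F(k)^{1/2}).
\end{aligned}\tag{C.3}
$$
The second line uses (R) with $a=\max\{\alpha,2\alpha-1\}<2\alpha$. Now (C.2) gives $\mu([0,x])=\|\Pi\bar b\|^2\lesssim\mathcal F(k)$.

*Step 4: the lower bound.* Take $L^{2\alpha}\ge8$, so that $x_0\le\sigma_{Lk}\le x/2$. Let $I_J$ be the coordinate projection on $J$. Put $Y=(I-\Pi)I_J$, and let $U$ be the inverse of $\hat K$ on the range of $I-\Pi$, extended by zero. Then
$$
Y=U(\hat K-D)I_J+UYD.
$$
The last term has norm at most $\|Y\|/2$. By (C.1), the first term has norm at most
$$
\varepsilon\|U(D+x_0)^{1/2}\|\,\|(D+x_0)^{1/2}I_J\|\le\varepsilon\sqrt{3/x}\,\sqrt x.
$$
Hence $\|(I-\Pi)w\|\le4\varepsilon\|w\|$.

By (C.1) we also have $w^\top\hat Kw\le2\sigma_{Lk}\|w\|^2$. So $\|\Pi\hat K^iw\|\le3L^{-\alpha}x^i\|w\|$ for $i\ge1$. Taking the inner product of (C.2) with $w/\|w\|$ gives
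$$
\|\Pi\bar b\|\ge\|w\|-CL^{-\alpha}\mathcal F_{ac}(k)^{1/2}-(C\varepsilon+o(1))\mathcal F(k)^{1/2}.
$$
Insert (C.3). Since $a/2<\alpha$, choosing $L$ large and then $\varepsilon$ small yields $\mu([0,x])\gtrsim\mathcal F(k)$.

*Step 5: the remaining $x$.* The range of the first $n$ rows of $W$ is a uniformly distributed $d$-dimensional subspace of $\mathbb R^n$. The squared distance from $(b_j)_{j\le n}$ to it has the law of $S(n)\chi^2_{n-d}/(\chi^2_{n-d}+\chi^2_d)$, with independent chi-squared variables. So, outside an event of exponentially small probability,
$$
\mu(\{0\})\gtrsim\sigma_nS(n)\asymp\mathcal F(d).
$$
Also $\|\bar b\|^2\asymp1\asymp\mathcal F(1)$. Monotonicity of $\mu([0,x])$ and doubling of $\mathcal F$ now extend the estimate to all $x>0$. ∎

## D. The dynamics of one eigendirection

Fix $0<\lambda\lesssim1$ and put
$$
h=a_2\lambda,\qquad\omega_t=(a_3\lambda t^{-\kappa})^{1/2},\qquad\tau_t=\lambda t\eta(t)=ht+\omega_t^2t^2.
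$$
In this notation, $n_t=n_t(\lambda)=\min\{1,\tau_t\}\big(h+\frac{\omega_t^2t}{1+ht}\big)$. We always have $n_t\le\tau_t^2/t$, and the two are comparable when $\tau_t\lesssim1$.

**Proposition D.1.** *There are constants $c,s_0$ such that the following hold when $a_2+a_3\le c$.*

*(a) $\Phi_t^2\lesssim(1+\tau_t)^{-r}$, and $\Phi_t\ge\frac12$ if $\tau_t\le c$.*

*(b) For integers $1\le u<t$,*
$$
\sum_{u\le s<\min\{2u,t\}}\lambda^2\Psi_{t,s}^2\lesssim n_u\Big(\frac{1+\tau_u}{1+\tau_t}\Big)^r.
$$

*(c) $|\Psi_{t,s}|\gtrsim\eta(s)$ if $\tau_t\le c$ and $s_0\le s\le t/2$.*

*(d) $\sum_{t/2\le s<t}\lambda^2\Psi_{t,s}^2\gtrsim n_t$ for $t\ge s_0$.*

By continuity we may assume $a_3>0$. Set $z_t=(\omega_t/\lambda)(1-\delta/t)m_{t-1}$ and $X_t=(e_t,z_t)^\top$. When $\xi_t=0$, the recursion (B.1) reads
$$
e_{t+1}=(1-h)e_t-\omega_tw_t,\qquad z_{t+1}=(1-f_t)w_t,\qquad w_t:=z_t+\omega_te_t.\tag{D.1}
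$$
Here $1-f_t=(1-\frac\delta{t+1})(\frac t{t+1})^{\kappa/2}$, so $f_t=\bar\delta/t+O(t^{-2})$. Write (D.1) as $X_{t+1}=A_tX_t$. Then $\det A_t=(1-h)(1-f_t)$. A unit impulse $\xi_s=1$ creates the state
$$
\lambda X_{s+1}=\big(-h-\omega_s^2,\ (1-f_s)\omega_s\big)^\top.\tag{D.2}
$$

### D.1. Two Lyapunov estimates

Let $M$ be a large constant. Both lemmas concern solutions of (D.1), with $a_2+a_3$ small.

**Lemma D.2 (Oscillation).** *If $\omega_i\ge M(h+1/i)$ for $s\le i<t$, then*
$$
\|X_t\|^2\asymp(s/t)^{\bar\delta}(1-h)^{t-s}\|X_s\|^2.
$$

*Proof.* Consider the quadratic form
$$
Q_i(X)=\frac{\det(X,A_iX)}{\omega_i}=(1-f_i)e^2+z^2+\Big(\omega_i+\frac{h-f_i}{\omega_i}\Big)ez.
$$
It is comparable to $\|X\|^2$, and $Q_i(A_iX)=\det(A_i)Q_i(X)$.

The total variation of its coefficients on $[s,t)$ is $O(1)$. Indeed, the sequences $\omega_i$, $h/\omega_i$, $1/i$ and $1/(i\omega_i)$ are bounded and monotone there. The remainders contribute $O\big(\sum_{i\ge s}i^{-2}\omega_i^{-1}\big)=O(1/(s\omega_s))$, since $\kappa<2$.

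So the successive changes from $Q_i$ to $Q_{i+1}$ cost a bounded factor in total. Multiplying the determinants proves the claim. ∎

**Lemma D.3 (Damping).** *Let $g_i=h\omega_i^2/(h^2+\omega_i^2)$. If $hs\ge M$ and $t\ge s$, then*
$$
\|X_t\|^2\lesssim(s/t)^{\bar\delta}\exp\Big(-c\sum_{s\le i<t}g_i\Big)\|X_s\|^2.
$$
*If also $t\le4s$, then*
$$
e_t^2\lesssim\Big(e^{-h(t-s)}+\frac{g_s}he^{-cg_s(t-s)}\Big)\|X_s\|^2.\tag{D.3}
$$

*Proof.* Fix a small $\varepsilon$. We may assume $h,\omega_i\le\varepsilon/2$, and $0.9\bar\delta/i\le f_i\le h$ for $i\ge s$. Drop the index and let primes denote the next step. Expanding (D.1) gives
$$
\begin{aligned}
(e'^2+z'^2+\omega e'z')-(e^2+z^2+\omega ez)&=-h(2-h)e^2-f(2-f-\omega^2)w^2+(h-f+hf)\,\omega ew,\\
e'z'-ez&=\omega e^2-(1-f)\,\omega w^2-(h+f-hf)\,ew.
\end{aligned}
$$
Let $E_i(X)=e^2+z^2+(\omega_i+\varepsilon g_i/\omega_i)ez$. We have $g\le h$, $h\omega\le\varepsilon\sqrt{hg}$ and $hg/\omega\le\sqrt{hg}$. The mixed terms in $E_i(X')-E_i(X)$ are therefore at most
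$$
3\varepsilon\sqrt{hg}\,|ew|\le6\varepsilon he^2+0.4\,\varepsilon gw^2.
$$
It follows that
$$
E_i(X')-E_i(X)\le-(1.8f+\varepsilon g/2)(e^2+w^2).
$$
The coefficient of $ez$ in $E_i$ changes by $O(\varepsilon/i)$ per step. The quantities $E_i(X)$, $\|X\|^2$, $\|X'\|^2$ and $e^2+w^2$ agree up to factors $1+O(\varepsilon)$. For small $\varepsilon$ we obtain
$$
E_{i+1}(X_{i+1})\le(1-\bar\delta/i-\varepsilon g_i/4)\,E_i(X_i),
$$
which proves the first claim.

On $[s,4s]$ we have $g_i\asymp g_s$. If $\omega_s\ge h$, then $g_s\asymp h$ and (D.3) follows. Otherwise $g_s/h\asymp\omega_s^2/h^2$. Solving the first equation of (D.1), with $c\le\frac12$, gives
$$
|e_t|\le(1-h)^{t-s}|e_s|+C\omega_s\|X_s\|\sum_{s\le i<t}(1-h)^{t-1-i}e^{-cg_s(i-s)}.
$$
The sum is $O(h^{-1}e^{-cg_s(t-s)})$, so (D.3) holds in this case too. ∎

### D.2. Proof of Proposition D.1

*Late times.* Let $t_1$ be the first time with $\tau_t\ge M+M^2(M+1)^2$. Then $\tau_{t_1}\asymp1$. Each $i\ge t_1$ with $hi<M$ satisfies $\omega_i\ge M(h+1/i)$. So Lemma D.2 applies from $t_1$ until Lemma D.3 does, and
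$$
\|X_t\|^2\lesssim(s/t)^{\bar\delta}\|X_s\|^2\le(\tau_s/\tau_t)^r\|X_s\|^2\qquad(t\ge s\ge t_1).\tag{D.4}
$$

*Early times.* Let $\pi_{i,s}=\prod_{s<l\le i}(1-\delta/l)$, so that $|\pi_{i,s}|\lesssim(s/i)^\delta$. Consider a solution of (B.1) started at time $s$, and let $e^0$ be the corresponding solution with $\lambda=0$. Then
$$
e_t-e_t^0=-\sum_{s\le i<t}\Big(he_i+\omega_i^2\sum_{s\le l\le i}\pi_{i,l}e_l\Big).
$$
Gronwall's inequality gives
$$
|e_t-e^0_t|\le(e^{C\tau_{t,s}}-1)\max_{l\le t}|e_l^0|,\qquad \tau_{t,s}:=\sum_{s\le i<t}\big(h+\omega_i^2(i-s+1)\big)\lesssim\tau_t.\tag{D.5}
$$

*Proof of (a).* Here $e^0\equiv1$, and (D.5) gives the lower bound. For $t\le t_1$ it also gives $|e_t|\lesssim1$ and $|m_t|\lesssim\lambda t$. Hence $\|X_{t_1}\|\lesssim1$, and (D.4) finishes the proof.

*Proof of (c).* For an impulse at time $s$,
$$
e_t^0=-a_2-a_3\sum_{s\le i<t}i^{-\kappa}\pi_{i,s}\qquad(t>s).
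$$
Assumption 2 implies $\delta+\kappa>1$, so $|e_t^0|\lesssim\eta(s)$. If $s\ge\delta$, all $\pi_{i,s}$ are positive, and they are bounded below for $i\le2s$. Thus $|e^0_t|\gtrsim\eta(s)$ for $t\ge2s$. Now apply (D.5).

*Proof of (b).* We split the indices $s$ into three groups.

First let $s<t_1$. By (D.5), $|e_i|\lesssim\eta(s)$ for $i\le t_1$. Consequently
$$
|z_{t_1}|\lesssim\frac{\omega_{t_1}}\lambda\Big(\frac s{t_1}\Big)^\delta+\omega_{t_1}t_1\eta(s)\lesssim\eta(s),
$$
because $\omega_{t_1}/\lambda\lesssim1/(\lambda t_1)\asymp\eta(t_1)\le(t_1/s)^\delta\eta(s)$. With (D.4) we get $\Psi_{t,s}^2\lesssim\eta(u)^2(1+\tau_t)^{-r}$. If this group is nonempty, then $\tau_u\lesssim1$ and $u\lambda^2\eta(u)^2\asymp n_u$, as required.

Next let $s\ge t_1$ and $hs<M$. By (D.2) and (D.4), each term is $O\big((h^2+\omega_u^2)(\tau_u/\tau_t)^r\big)$. Here $\tau_u\gtrsim1$ and $u(h^2+\omega_u^2)\lesssim n_u$.

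Finally let $s\ge t_1$ and $hs\ge M$. Then $\tau_u\gtrsim1$ and $n_u\asymp(h^2+\omega_u^2)/h$. If $t\le4u$, use (D.2) and sum (D.3) over the starting times; the brackets sum to $O(1/h)$. If $t>4u$, use (D.4) up to time $\lceil t/2\rceil$ and (D.3) afterwards. The bracket is then $O(1/(ht))$, and there are at most $u$ terms.

*Proof of (d).* Put $L=\lfloor\frac12(h+1/t)^{-1}\rfloor$. This is as large as we need when $c$ is small and $s_0$ is large.

Suppose that $\omega_t<2M(h+1/t)$. For $t-s\le c'L$ with $c'$ small, $\tau_{t,s}$ is small, and $|e_l^0|$ increases with $l$. So (D.5) gives $\lambda|\Psi_{t,s}|\gtrsim h+\omega_t^2(t-s)$. The sum in (d) is therefore at least a constant times $h^2L+\omega_t^4L^3$. If $ht\ge1$, this dominates $h\gtrsim n_t$. If $ht<1$, it dominates $\tau_t^2/t\ge n_t$.

Suppose instead that $\omega_t\ge2M(h+1/t)$. By Lemma D.2, the row vectors $V_i=(1,0)A_{t-1}\cdots A_i$ have norm comparable to $1$ for $t-L<i\le t$. The matrix $A_i$ differs from the rotation by $\omega_i$ by $O(h+f_i+\omega_i^2)$, which is at most $\omega_i/10$.

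Hence $V_i$ turns in a fixed direction, by a small angle comparable to $\omega_t$ at each step. Since $\omega_tL\ge M/2$, it makes at least one full turn. For a fixed fraction of these $i$, the second coordinate of $V_i$ therefore has modulus at least $\|V_i\|/2$. For such $i$, (D.2) gives $\lambda|\Psi_{t,i-1}|\gtrsim\omega_t$. The sum is at least a constant times $\omega_t^2L\gtrsim n_t$. ∎

## E. Proof of Theorem 3.1

Work on $\mathcal G$, and write $\mathcal F_t=\mathcal F(k(t))$ and $\mathcal K_t=\mathcal K(k(t))$. Since $\lambda_1\lesssim1$, we have $1+\tau_t\asymp1+\lambda\vartheta(t)$ on the spectrum.

**Forcing function.** Propositions C.1 and D.1(a), together with (R), give
$$
\mathcal F_t\lesssim\mu([0,c/\vartheta(t)])\lesssim F(t)\lesssim\sum_{i\ge0}2^{-ir}\mu([0,2^i/\vartheta(t)])\lesssim\mathcal F_t\sum_{i\ge0}2^{-i(r-r_0)}.
$$
So $F(t)\asymp\mathcal F_t$, and in particular $P(t)\gtrsim\mathcal F_t$.

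**Kernel function.** Fix $u<t$ and sum Proposition D.1(b) over the eigenvalues. Call an index $j$ *learned* if $u\eta(u)>1$ and $j\le k(u)$.

For learned indices, $(1+\tau_u)/(1+\tau_t)\lesssim\vartheta(u)/\vartheta(t)$. Other indices exist only if $\vartheta(u)\le d^{2\alpha}$. They satisfy $\tau_u\lesssim1$ and $n_u\le u\lambda_j^2\eta(u)^2$. Since $2\alpha r>4\alpha-1$,
$$
\sum_j\lambda_j^2(1+\lambda_j\vartheta(t))^{-r}\lesssim k(t)^{1-4\alpha}+\mathcal K_t\lesssim\mathcal K_t.
$$
Therefore
$$
\sum_{u\le s<\min\{2u,t\}}K(t,s)\lesssim\mathbf 1_{u\eta(u)>1}\,N(u)\Big(\frac{\vartheta(u)}{\vartheta(t)}\Big)^r+\mathbf 1_{\vartheta(u)\le d^{2\alpha}}\,\frac{u\eta(u)^2}B\,\mathcal K_t.\tag{E.1}
$$

**Upper bound.** Let $\varepsilon$ be the left side of (stability), and let $f_t$ be $\mathcal F_t$ or $\mathcal K_t$. Multiply (E.1) by $f_u$ and sum over $u=1,2,4,\dots$.

For the first term, use $f_u\lesssim(\vartheta(t)/\vartheta(u))^{r_0}f_t$ and the geometric growth of $u\eta(u)$ along these $u$. For the second, use doubling to compare with the sum over $s\in(u/2,u]$. For $t\le T$ we get
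$$
(K*f)(t)\lesssim\varepsilon f_t+\mathcal K_t\,\frac1B{\sum_{s\le t}}'\eta(s)^2f_s.
$$
The ratio $R_{2\alpha}(k)/R_{4\alpha}(k)$ is a weighted average of $j^{2\alpha}$ over $k\le j\le2d$, so it is nondecreasing in $k$. Hence $\mathcal F_{ac}(k(s))\mathcal K_t\le\mathcal F_t\mathcal K_s$ for $s\le t$. Since $\Gamma$ is nondecreasing and $\Lambda(t)\le\varepsilon$, we conclude that
$$
K*\mathcal F\le C_1(\varepsilon\mathcal F+\Gamma\mathcal K),\qquad K*(\Gamma\mathcal K)\le C_1\varepsilon\,\Gamma\mathcal K.
$$
Choose $C_0$ with $F\le C_0\mathcal F$, and put $U=2C_0\mathcal F+8C_0C_1\Gamma\mathcal K$. If $4C_1\varepsilon\le1$, then $F+2K*U\le U$ on $[1,T]$. Lemma B.1 and induction on $t$ give $P\le U$.

**Lower bound.** Suppose that $k(t)\le cd$ and $t\ge4s_0$. For $s_0\le s\le t/2$, Proposition D.1(c) gives
$$
K(t,s)\gtrsim\frac{\eta(s)^2}B\sum_{Ck(t)\le j\le d}\sigma_j^2\gtrsim\frac{\eta(s)^2}B\,\mathcal K_t.
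$$
We have $P(s)\gtrsim k(s)^{-\rho}$, and the summand of $\Gamma$ is doubling. So Lemma B.1 yields $P(t)\gtrsim\Gamma(t)\mathcal K_t$.

In the two remaining cases the variance term is dominated by the bias. If $t<4s_0$, then $\Gamma(t)\mathcal K_t\le\Lambda(t)\lesssim1\asymp\mathcal F_t$. If $2\alpha\ge1$ and $k(t)>cd$, then
$$
\Gamma(t)\mathcal K_t\lesssim\Lambda(t)\,d^{1-4\alpha}\max_{1\le k\le d}k^{4\alpha-1-\rho}\lesssim d^{1-4\alpha}+d^{-\rho}\lesssim\mathcal F_t.
$$
This proves (i).

**Instability.** By Proposition D.1(d), $P(s)\ge cN(s)\min_{s/2\le i<s}P(i)$ for $s\ge s_0$. Suppose that $N(t)\ge d^\epsilon$. By doubling, $cN\ge d^{\epsilon/2}$ on at least $c_\epsilon\log d$ consecutive dyadic intervals beyond $\max\{t,s_0\}$. The minimum of $P$ grows by a factor of at least $d^{\epsilon/2}$ from each interval to the next. Since $P\gtrsim d^{-2\alpha}$ at all times, (ii) follows. ∎

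**Remark E.1 (Fixed momentum).** Replace $\delta/t$ by a fixed $\Delta\in(0,2)$ and take $\kappa=0$. Then part (i) holds with $(\gamma_2,\gamma_3)$ replaced by $(\gamma_2+\gamma_3/\Delta,0)$, and with constants depending on $\Delta$.

To see this, put $\eta=a_2+a_3/\Delta$, $\tilde m_t=\eta m_{t-1}$ and $\tilde e_t=e_t-a_3(1-\Delta)m_{t-1}/\Delta$. Then $|e_t-\tilde e_t|\le|\tilde m_t|$, and
$$
\tilde e_{t+1}=\tilde e_t-\eta(\lambda e_t+\xi_t),\qquad\tilde m_{t+1}=(1-\Delta)\tilde m_t+\eta(\lambda e_t+\xi_t).
$$
For small $\eta$, each noiseless step contracts $\max\{|\tilde e|,2|\tilde m|\}$ by the factor $1-\eta\lambda/2$. While $\eta\lambda t$ is small, $\tilde e$ stays close to its initial value, and $|\tilde m|\le|\tilde e|/2$ after boundedly many steps. These facts give Proposition D.1(a)–(c) for every $r$, and part (i) uses nothing else about the dynamics.

## F. Proof of Corollary 3.2

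Put $\gamma'=a_3^{1/p}/B$, so that $\gamma=\gamma_2+\gamma'$.

**The size of $N$.** With $y=a_2t$,
$$
n_t(\lambda)=\min\{1,\tau_t\}\Big(a_2\lambda+a_3a_2^{\kappa-1}y^{-\kappa}\frac{\lambda y}{1+\lambda y}\Big).
$$
We claim that $\sum_{j\le d}\min\{1,y\sigma_j\}\lesssim y^\kappa d^{(1-2\alpha\kappa)_+}$. If $2\alpha\kappa<1$, use $\min\{1,z\}\le z^\kappa$. Otherwise $2\alpha>1$, and the sum is $O(\min\{y,y^{1/(2\alpha)}\})=O(y^\kappa)$. Thus $N\lesssim\mathfrak s$. Evaluating at $y\asymp d^{2\alpha}$ and at $y\asymp1$ gives $\sup_tN(t)\gtrsim\mathfrak s$.

**The size of $\Lambda$.** Since $p>1$, we have $\eta(s)\le\vartheta(s)-\vartheta(s-1)$, where $\vartheta(0)=1$. Also $\eta(s)/B\le\gamma_2+\gamma'\vartheta(s)^{1-1/p}$. So, for any $\alpha>0$ and any doubling $f$,
$$
\frac1B{\sum_{s\le t}}'\eta(s)^2f(\vartheta(s))\lesssim\int_1^{k(t)^{2\alpha}}(\gamma_2+\gamma'x^{1-1/p})f(x)\,dx.\tag{F.1}
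$$
For $\alpha>\frac14$ we have $\mathcal K(k)\asymp k^{1-4\alpha}$. Hence
$$
\Lambda(t)\lesssim\int_1^{d^{2\alpha}}Z(x)\frac{dx}x,\qquad Z(x):=\gamma_2x^{\frac1{2\alpha}-1}+\gamma'x^{\frac1{2\alpha}-\frac1p}.
$$
The first term of $Z$ contributes $O(\gamma_2\operatorname{tr})$. If $2\alpha>p$, the second contributes $O(a_3^{1/p})$.

If $2\alpha\le p$, then $2\alpha\kappa<1$. The inequalities $a_3\le\mathfrak sBa_2^{1-\kappa}d^{2\alpha\kappa-1}$ and $a_2\le\mathfrak sB/\operatorname{tr}$ give
$$
\gamma'd^{1-2\alpha/p}\le\mathfrak s\,(d^{1-2\alpha}/\operatorname{tr})^{(1-\kappa)/p}.
$$
The right side is $O(\mathfrak s)$. It is $O(\mathfrak sd^{-c})$ if $2\alpha>1$, which absorbs the logarithm arising at $2\alpha=p$. This proves (stability) for every $T$. The same bounds show that $Z\lesssim1$ on $[1,d^{2\alpha}]$, and that $Z(x)\log x\lesssim1$ there if $2\alpha>1$.

**The size of $\Gamma$.** Let $x=k(t)^{2\alpha}$. By (F.1),
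$$
\Gamma(t)\mathcal K_t\lesssim\gamma\mathcal K_t+Z(x)\,x^{-\zeta},
$$
with an extra factor $\log x$ on the last term only if $\zeta\in\{1,2-1/p\}$. In the stated cases the last term is $O(\mathcal F_t)$.

For the lower bound, put $t_*=1/(B\gamma)$, so that $t_*\eta(t_*)\asymp1$. If $t\ge t_*$, the times $s\le t_*$ give $\Gamma(t)\gtrsim t_*\eta(t_*)^2/B\asymp\gamma$. If $t<t_*$, then $\gamma\mathcal K_t\lesssim1\asymp\mathcal F_t$.

Finally, when $k(t)>cd$, both $\gamma\mathcal K_t$ and $\gamma\vartheta(t)^{-2+1/(2\alpha)}$ are $O(Z(d^{2\alpha})d^{-2\alpha})=O(\mathcal F_t)$. When $k(t)\le cd$, they are comparable. Theorem 3.1 now gives (3.2). ∎

## G. Compute-optimal curves

### G.1. Proof of Theorem 4.1(a)

**Lower bound for SGD.** Here
$$
\Phi_t=(1-a_2\lambda)^{t-1},\qquad\Psi_{t,s}=-a_2(1-a_2\lambda)^{t-1-s}.
$$
For eigenvalues with $a_2\lambda t\le\frac12$, these have moduli at least $\frac12$ and $a_2/2$. So $P(t)\gtrsim\mathcal F_t$, with no restriction on $a_2$. Writing $P=P(t)$ and $k=k(t)$, we obtain
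$$
k\gtrsim P^{-1/\rho},\qquad d\gtrsim P^{-1/(2\alpha)}.\tag{G.1}
$$
We may assume that $P$ is small, so that $t\ge2$ and $a_2t\ge2$. The times $s\le\max\{1,1/a_2\}$ then give $a_2\sum_{s<t}P(s)\gtrsim1$. We claim that
$$
tB\,P\gtrsim k^{2\alpha}\mathcal K(k).\tag{G.2}
$$
Since $\gamma_2tB\gtrsim k^{2\alpha}$, the claim follows whenever $P\gtrsim\gamma_2\mathcal K(k)$. There are three cases.

- If $k\le cd$, then $K(t,s)\gtrsim a_2\gamma_2\mathcal K(k)$ for all $s<t$. Hence $P\gtrsim\gamma_2\mathcal K(k)$.
- If $k>cd$ and $\gamma_2\operatorname{Tr}\check K\le3$, then $tB\gtrsim d$. Now (G.2) follows from $P\gtrsim d^{-2\alpha}$.
- Let $k>cd$ and $\gamma_2\operatorname{Tr}\check K>3$. The variance bound in the proof of Lemma B.1 gives
$$
\mathbb E\|\theta_{s+1}-\theta^*\|^2\ge\mathbb E\|\theta_s-\theta^*\|^2+(\gamma_2\operatorname{Tr}\check K-2)\,a_2P(s).
$$
Summing over $s$ yields $P\gtrsim\lambda_d\gamma_2\operatorname{Tr}\check K\asymp\gamma_2\mathcal K(k)$.

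This proves (G.2). Its right side dominates both $k^{1-2\alpha}$ and $k^{2\alpha}d^{1-4\alpha}$. Use the first if $\alpha\ge\frac14$ and the second otherwise. With (G.1) we get $tB\gtrsim P^{-\ell(1)/(2\alpha)}$, and hence $\mathfrak f\gtrsim P^{-(1+\ell(1))/(2\alpha)}$.

**Upper bound for DANA.** Put $k_*=d^{1/\zeta}$, $\vartheta_*=k_*^{2\alpha}$ and $\mathcal K_*=\mathcal K(k_*)=d^{\chi+o(1)}$. Then $\mathcal F(k_*)\asymp\vartheta_*^{-\zeta}=d^{-2\alpha}$. Choose
$$
T=\big\lceil\mathcal K_*\vartheta_*^{\max\{2,\,\zeta+1/p\}}\log d\big\rceil=d^{\ell(p)+o(1)},\qquad\gamma_2=\vartheta_*^{1/p}/T,\qquad\gamma_3=\gamma_2^p.
$$
Since $T\gtrsim k_*\log d$, both rates tend to zero. Also $\vartheta(T)\asymp\vartheta_*$ and $\gamma'=\gamma_2$.

For $t\le T$ we have $n_t(\lambda)\le\lambda\eta(T)\min\{1,\lambda\vartheta(T)\}$. Hence
$$
N(t)\lesssim\frac{\vartheta_*}T\big(k_*^{1-2\alpha}+\vartheta_*\mathcal K_*\big)\lesssim\frac{\vartheta_*^2\mathcal K_*}T\le\frac1{\log d}.
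$$
By (R), $\mathcal K(x^{1/(2\alpha)})\lesssim\mathcal K_*\vartheta_*/x$ for $x\lesssim\vartheta_*$. So (F.1) gives the same bound for $\Lambda(T)$, and (stability) holds. Another application of (F.1) gives
$$
\Gamma(T)\mathcal K_*\lesssim\gamma_2\,\vartheta_*^{(2-1/p-\zeta)_+}\mathcal K_*\log d\le\vartheta_*^{-\zeta}.
$$
Theorem 3.1 yields $P(T)\lesssim d^{-2\alpha}$, at the cost $\mathfrak f=d^{1+\ell(p)+o(1)}$.

If $\alpha>\frac14$, then $\mathcal K_*\asymp d^{(1-4\alpha)/\zeta}$, and
$$
\mathfrak s\lesssim\gamma_2d^{1-2\alpha\kappa}\le\frac{d^{1-2\alpha\kappa-2\alpha}}{\mathcal K_*\log d}\asymp\frac{d^{\,2\alpha(p-1)-(4\alpha-1)(1-1/\zeta)}}{\log d}.
$$
This tends to zero in the stated range of $p$. Corollary 3.2 then gives (stability) for every horizon. ∎

### G.2. Proof of Theorem 4.1(b)

Run SGD with $B=1$, $\gamma_2=cd^{2\alpha-1}$ and $T=d$. The definition of $N$ and (F.1) give $N+\Lambda\lesssim\gamma_2\operatorname{tr}$, so (stability) holds for small $c$. By (F.1), $\Gamma(T)\lesssim\gamma_2d^{2\alpha-\rho}\log d$. Since $k(T)\asymp d$, Theorem 3.1 gives $P(T)\lesssim d^{-\rho}\log d$ with $\mathfrak f=d^2$.

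Now consider a span method that has seen $n=\mathfrak f/d$ samples, and put $m=\min\{n,d\}$. The vector $D^{1/2}W\theta$ lies in
$$
V=D^{1/2}W\operatorname{span}\{W^\top x_1,\dots,W^\top x_n\},\qquad\dim V\le m.
$$
Let $E$ be a diagonal sign matrix. The map $(W,x_i)\mapsto(EW,Ex_i)$ preserves the joint law and sends $V$ to $EV$.

Let $J=\{j:\nu m/2<j\le\lceil(1+\nu)m\rceil\}$, and let $\Pi$ be the orthogonal projection on $I_JV$. By the symmetry, $\mathbb E\Pi$ is diagonal. The variable $Y=\|(I-\Pi)\bar b_J\|^2$ is at most $\mathcal P(\theta)$, and
$$
\mathbb EY=\sum_{j\in J}\bar b_j^2(1-\mathbb E\Pi_{jj})\gtrsim m^{-\rho-1}(|J|-m)\gtrsim m^{-\rho}.
$$
Also $Y\le\|\bar b_J\|^2\lesssim m^{-\rho}$. Since $\Pr(\mathcal G)\to1$, we obtain $\mathbb E[Y\mathbf 1_{\mathcal G}]\gtrsim m^{-\rho}\ge\mathfrak f^{-\rho/2}$. ∎

### G.3. Proof of Theorem 4.2

Both methods have $\mathfrak s\lesssim c$ and $\gamma\asymp1/B$. The time change is comparable to $t^{2-\kappa}$ for DANA and to $t$ for SGD. So (3.2) gives the first claim. The loss exponent in (3.2) increases strictly with $\log_d\vartheta$ on $[0,2\alpha]$, which proves outscaling.

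For the last claim, put $x=2-\frac1{2\alpha}$ and stop when $\vartheta(t)\asymp d^{1-\psi}$. The embedding bias and the variance are then both of order $d^{-1-(1-\psi)(x-1)}$. Since $\beta>\alpha$ means $\zeta>x$, the population bias is smaller when $\psi$ is small. The loss is thus of order $\mathfrak f^{-E(\psi)}$, where
$$
E(\psi)=\frac{1+(1-\psi)(x-1)}{1+\psi+\frac{1-\psi}{x+(2-x)\psi}}.
$$
A direct computation gives
$$
E(0)=\frac{x^2}{x+1}=\frac{(4\alpha-1)^2}{2\alpha(6\alpha-1)},\qquad(\log E)'(0)=\frac{3-2x^2}{x(x+1)}.
$$
The derivative is positive exactly when $\alpha<(4+\sqrt6)/10$. ∎
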